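\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dloo}{D_{\rm LOO}}

\title{A Short Proof of the Contact Classification\\
for Volume-Sampled Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhee, Byun, and Seo classified the residuals and coefficient directions for
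which volume-sampled least squares reaches its covariance ceiling. We prove
their classification from the Pythagorean theorem and the Cauchy--Binet
formula. In any one direction, the gap below the ceiling is a sum of Gram
determinants with nonnegative weights. This identity is exact on every
full-rank design, so both the ceiling and its equality cases can be read
from its terms. No coupling, general-position reduction, or comparison
between sample sizes is needed. A separate short argument recovers their
two-sided leave-one-out comparison with the same constants: the covariance
is convex in the sample size, and the two bounds are a tangent and a chord.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Volume sampling selects $s$ of the $m$ rows of a design with $d$ columns,
with probability proportional to their Gram determinant. After whitening and
division by the full-data loss, the least-squares fit on those rows has
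covariance at most $\alpha_sI_d$, where $\alpha_s=(m-s)/(m-d)$. The
directions that reach this ceiling form the \emph{contact space}.

The main theorem of Rhee, Byun, and Seo
\citep[Theorems~4.1 and~4.2]{rhee2026contact} determines these spaces.
Suppose that no single row is needed for full rank. Then the contact space
of a fixed residual is the same for all $d<s<m$. It is either zero or one of
finitely many mutually orthogonal spaces, which are indexed by the classes
of parallel rows in an orthonormal complement of the design. We give a
shorter and more elementary proof under the same hypotheses.

\paragraph{From one subset to the whole deficit.}
The original proof has several stages. It establishes the ceiling in row
general position, using basis moments and a coupling. It reaches other
designs by polynomial continuation and a one-sided limit. That limit does
not preserve equality cases, so they are recovered from two further
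inequalities, one proved by omission moments and one by reverse deletion.

We keep an equality throughout. Fix a coefficient direction and drop its
column from the regression on a subset. By Pythagoras, the loss increases by
the squared coefficient times a squared distance. After multiplication by a
Gram determinant, this relation can be summed over subsets by
Cauchy--Binet. Singular subsets leave an explicit nonnegative term, so they
need no limiting argument.

\paragraph{Main results.}
Lemma~\ref{lem:identity} is the resulting identity, and the ceiling is an
immediate corollary. Deciding when its terms vanish gives the contact kernel
(Theorem~\ref{thm:kernel}) and hence the classification
(Theorem~\ref{thm:classification}). This route bypasses the leave-one-out
(LOO) comparison of \citep[Theorem~3.1]{rhee2026contact}. Since that
comparison is of independent interest, Theorem~\ref{thm:comparison} derives
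both of its sides from a single convexity property.

\paragraph{Scope and organization.}
Sections~\ref{sec:setup} and~\ref{sec:contact} contain the complete proof of
the classification. Section~\ref{sec:comparison} proves the comparison and
uses neither the identity nor the ceiling. Both arguments are
self-contained apart from textbook linear algebra and conditional
expectation. The resolvent bounds, stability estimates, and special
families of \citep{rhee2026contact} are not treated here.

\subsection{Relation to prior work}
\label{sec:related}
The ceiling, the classification, and the LOO comparison are due to Rhee,
Byun, and Seo \citep{rhee2026contact}. They also append the residual to the
design, and in row general position our identity reduces to the slack
formula of their Section~2.5. What we add is its subset-by-subset
derivation, the term that makes it exact on all designs, and the direct
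reading of equality cases. The last step, from saturated rows to parallel
classes, is their argument, which we include for completeness. The sequel
\citep{rhee2026ridge} studies ridge fits under a regularized law.

Derezi\'nski and Warmuth combined the base-times-height formula with
Cauchy--Binet to evaluate the expected loss at $s=d$. They also proved
unbiasedness at every size and introduced reverse iterative sampling
\citep{derezinski2017unbiased,derezinski2018reverse}. The representation of
a least-squares fit as a determinant-weighted mean of interpolants is
classical \citep{bental1990geometric}, and it underlies Wu's weighted
jackknife \citep{wu1986jackknife}. For sampling a basis and padding it, see
\citep{derezinski2019bias}.

The convexity proof is an instance of the two-step local-to-global argument
for weighted simplicial complexes; see Cryan, Guo, and Mousa
\citep{cryan2021modified} and Guo and Mousa \citep[Section~3]{guo2020local}.
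Its local inequality is the two-row case of the omission bound in
\citep[Section~3.1]{rhee2026contact}. Our observation is that this one case,
together with the endpoint values, yields both sides of the comparison at
every size.

\section{Volume sampling and an exact deficit identity}
\label{sec:setup}

Fix $X\in\R^{m\times d}$ of rank $d\ge1$ and $y\in\R^m$, and put
$n=m-d\ge1$. Let $G=X^\top X$, and let $w^*$ be the least-squares fit on all
rows, with loss $L^*=\|y-Xw^*\|^2$. A subscript $S$ keeps the rows in $S$,
and a subscript $-S$ removes them. For $d\le s\le m$, volume sampling draws
an $s$-set $S$ with probability proportional to $\det(X_S^\top X_S)$. We
call $S$ \emph{supported} if this determinant is positive, and then write
$w_S$ for the unweighted least-squares fit to $(X_S,y_S)$.

\subsection{Whitening and endpoint conventions}
If $L^*=0$, then $w_S=w^*$ on every supported set. We therefore assume
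$L^*>0$ and put
\[
 A=XG^{-1/2},\qquad z=\frac{y-Xw^*}{\sqrt{L^*}},\qquad
 v_S=\frac{G^{1/2}(w_S-w^*)}{\sqrt{L^*}}=(A_S^\top A_S)^{-1}A_S^\top z_S .
\]
The matrix $[A\ z]$ has orthonormal columns, and $A$ induces the same
sampling law as $X$. As $y$ varies, $z$ ranges over the unit sphere
$\mathcal Z_A$ of $\ker A^\top$. Let $a_i^\top$ be row $i$ of $A$ and let
$c_i=1-\|a_i\|^2$. Define
\[
 Q_s=\E[v_Sv_S^\top],\qquad \alpha_s=\frac{m-s}{n},\qquad
 \Delta_s(z)=I_d-Q_s/\alpha_s\quad(s<m).
\]
In the notation of \citep{rhee2026contact}, $Q_s=\overline M_s^{A,z}/L^*$.
The contact space is $\ker\Delta_s(z)$. The mean of $v_S$ is zero, so $Q_s$
is a covariance. We recover this fact in Section~\ref{sec:comparison} and do
not need it before then.

\subsection{Two facts about Gram determinants}
For a matrix $Y$ with $m$ rows and $r$ columns, write
$\Gamma_S(Y)=\det(Y_S^\top Y_S)$, with value $1$ if $r=0$. We abbreviate
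$\Gamma_S([Y\ b])$ to $\Gamma_S(Y,b)$. For $b\in\R^m$ and $U\subseteq[m]$
with $|U|\ge r$,
\begin{align}
 \Gamma_S(Y,b)&=\Gamma_S(Y)\,\dist(b_S,\col Y_S)^2,
 \label{eq:height}\\
 \sum_{S\subseteq U,\ |S|=s}\Gamma_S(Y)&=\binom{|U|-r}{s-r}\Gamma_U(Y),
 \label{eq:cauchy-binet}
\end{align}
where the binomial coefficient is zero if $s<r$. The first formula is base
times height. The second is Cauchy--Binet: $\Gamma_S(Y)$ is the sum of the
squared $r\times r$ minors inside $S$, and each $r$-subset of $U$ lies in
$\binom{|U|-r}{s-r}$ of the sets $S$. In particular,
$\PP(S)=\Gamma_S(A)/\binom n{s-d}$.

\subsection{The identity and the covariance envelope}
\label{subsec:identity}
Fix a unit vector $u\in\R^d$. An orthogonal change of coefficient
coordinates preserves the sampling law and the numbers $c_i$, so we may take
$u$ to be the last coordinate vector. Write
\begin{equation}
 A=[W\ x],\qquad x=Au,\qquad f_S=u^\top v_S,\qquad
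 h_S=\dist(x_S,\col W_S)^2 .
 \label{eq:split}
\end{equation}
Thus $f_S$ is the coefficient of $x_S$ in the regression of $z_S$ on $A_S$,
and $u^\top Q_su=\E f_S^2$. By \eqref{eq:height},
$\Gamma_S(A)=\Gamma_S(W)h_S$, so $h_S>0$ on supported sets.

\begin{lemma}[Exact deficit identity]
\label{lem:identity}
For $d\le s\le m$, with both sums taken over $s$-sets,
\begin{equation}
 \boxed{\ \binom n{s-d}\bigl(\alpha_s-u^\top Q_su\bigr)
 =\sum_{S\ \mathrm{supported}}\Bigl(\frac1{h_S}-1\Bigr)\Gamma_S(A,z)
 +\sum_{S\ \mathrm{unsupported}}\Gamma_S(W,z).\ }
 \label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be supported. The component of $z_S$ orthogonal to $\col W_S$ is
$f_S$ times the corresponding component of $x_S$, plus the regression
residual, which is orthogonal to $\col A_S$. Hence
\[
 \dist(z_S,\col W_S)^2=f_S^2h_S+\dist(z_S,\col A_S)^2 .
\]
Multiply by $\Gamma_S(W)=\Gamma_S(A)/h_S$, apply \eqref{eq:height}, and
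subtract $\Gamma_S(A,z)$:
\begin{equation}
 \Gamma_S(W,z)-\Gamma_S(A,z)
 =\Gamma_S(A)f_S^2+\Bigl(\frac1{h_S}-1\Bigr)\Gamma_S(A,z).
 \label{eq:one-subset}
\end{equation}
For unsupported $S$ we have $\Gamma_S(A,z)=0$, so the left side of
\eqref{eq:one-subset} equals $\Gamma_S(W,z)$. Now sum over all $s$-sets.
Both $[W\ z]$ and $[A\ z]$ have orthonormal columns, so by
\eqref{eq:cauchy-binet} the left sides add up to
\[
 \binom n{s-d}-\binom{n-1}{s-d-1}=\binom n{s-d}\alpha_s .
\]
The terms $\Gamma_S(A)f_S^2$ add up to $\binom n{s-d}u^\top Q_su$.
\end{proof}

\begin{corollary}[Covariance envelope]
\label{cor:envelope}
For every full-rank design and $d\le s\le m$, we have
$Q_s\preceq\alpha_sI_d$.
\end{corollary}

\begin{proof}
On a supported set, $0<h_S\le\|x_S\|^2\le1$. Therefore
\begin{equation}
 \frac1{h_S}-1\ \ge\ 1-h_S\ \ge\ \sum_{i\notin S}x_i^2\ \ge\ 0,
 \label{eq:weight}
\end{equation}
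and every term on the right of \eqref{eq:identity} is nonnegative.
\end{proof}

\section{Saturated rows and contact spaces}
\label{sec:contact}

In this section $d<s<m$, and $A$ has no coloop, meaning that $c_i>0$ for
all $i$. These are the hypotheses of \citep{rhee2026contact}. Since
$\det(I-bb^\top)=1-\|b\|^2$, deleting one row gives
\begin{equation}
 \Gamma_{-i}(A)=c_i,\qquad \Gamma_{-i}(A,z)=c_i-z_i^2\ge0 .
 \label{eq:one-row}
\end{equation}
Call row $i$ \emph{saturated} if $z_i^2=c_i$. Let $\Sigma(z)$ be the set of
saturated rows, and put
\[
 R_A(z)=\sum_i(c_i-z_i^2)a_ia_i^\top\succeq0 .
\]

\begin{theorem}[Contact kernel of a fixed residual]
\label{thm:kernel}
If $A$ has no coloop, then for every $z\in\mathcal Z_A$ and every $d<s<m$,
\begin{equation}
 \boxed{\ \ker\Delta_s(z)=\ker R_A(z)
 =\{u:\supp(Au)\subseteq\Sigma(z)\}.\ }
 \label{eq:kernel}
\end{equation}
\end{theorem}

\begin{proof}
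Take a unit vector $u$ and use the notation \eqref{eq:split}. The second
equality follows from $u^\top R_A(z)u=\sum_i(c_i-z_i^2)x_i^2$. Since
$\Delta_s(z)\succeq0$, it remains to show that the right side of
\eqref{eq:identity} vanishes exactly when $\supp x\subseteq\Sigma(z)$.

By \eqref{eq:weight}, that right side is at least
\[
 \sum_ix_i^2\sum_{S\not\ni i}\Gamma_S(A,z)
 =\binom{n-2}{s-d-1}\sum_i(c_i-z_i^2)x_i^2,
\]
where we used \eqref{eq:cauchy-binet} with $U=[m]\setminus\{i\}$, and then
\eqref{eq:one-row}. The binomial coefficient is positive because $d<s<m$.
So contact forces $\supp x\subseteq\Sigma(z)$.

Conversely, suppose that $\supp x\subseteq\Sigma(z)$. Every $s$-set $S$
falls under one of two cases, and in both its term in \eqref{eq:identity}
is zero.

\emph{Case 1: $S$ contains $\supp x$.} Then $x_S$ is a unit vector
orthogonal to $\col W_S$, so $h_S=1$. If $S$ is supported, its weight
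$1/h_S-1$ is zero. If not, then $\Gamma_S(W)=\Gamma_S(A)=0$, and hence
$\Gamma_S(W,z)=0$.

\emph{Case 2: $S$ omits a saturated row $i$.} By \eqref{eq:one-row},
$\Gamma_{-i}(A)>0=\Gamma_{-i}(A,z)$. Thus $z_{-i}\in\col A_{-i}$, and so
$z_S\in\col A_S$. This gives $\Gamma_S(A,z)=0$. If $S$ is unsupported, the
$d$ columns of $[W\ z]_S$ lie in $\col A_S$, which has dimension less than
$d$, so $\Gamma_S(W,z)=0$ as well.
\end{proof}

\subsection{Classification by parallel classes}
Let the columns of $N\in\R^{m\times n}$ be an orthonormal basis of
$\ker A^\top$. Since $NN^\top=I_m-AA^\top$, row $i$ of $N$ has the form
$\sqrt{c_i}\,\widehat n_i^\top$ with $\|\widehat n_i\|=1$. Put $i$ and $j$
in the same \emph{class} when $\widehat n_i=\pm\widehat n_j$. For a class
$C$, let $\widehat n_C$ be one of its unit vectors and let
$V_C=\ker A_{-C}$.

\begin{theorem}[Contact spaces and whole queries]
\label{thm:classification}
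Suppose that $A$ has no coloop and that $d<s<m$.
\begin{enumerate}
\item[(a)] The spaces $V_C$ are mutually orthogonal, and $\dim V_C=|C|-1$.
\item[(b)] If $z=\pm N\widehat n_C$ for a class $C$, then
$\ker\Delta_s(z)=V_C$. Every other $z\in\mathcal Z_A$ has
$\ker\Delta_s(z)=\{0\}$. Hence the nonzero contact spaces are precisely the
$V_C$ with $|C|\ge2$.
\item[(c)] Let $\Xi\succeq0$ be a nonzero query metric. Some
$z\in\mathcal Z_A$ satisfies $\tr(\Xi Q_s)=\alpha_s\tr\Xi$ if and only if
$\range\Xi\subseteq V_C$ for some class $C$. In that case
$z=\pm N\widehat n_C$ reaches the ceiling on all of $\range\Xi$, for all
$d<s<m$ at once.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The isometry $A$ maps $V_C$ onto the set of vectors $x$ that are
supported on $C$ and satisfy $N^\top x=0$. The rows of $N_C$ are nonzero and
parallel, so this is one nontrivial equation in $|C|$ unknowns. Different
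classes are disjoint, which gives orthogonality.

(b) Every $z\in\mathcal Z_A$ is $N\xi$ for a unit vector $\xi$, and
$z_i^2=c_i(\widehat n_i^\top\xi)^2$. So row $i$ is saturated exactly when
$\widehat n_i=\pm\xi$. Therefore $\Sigma(z)=C$ if $\xi=\pm\widehat n_C$, and
$\Sigma(z)$ is empty if there is no such class. Now apply
\eqref{eq:kernel}.

(c) The trace condition says that
$\tr(\Xi\Delta_s(z))=\|\Delta_s(z)^{1/2}\Xi^{1/2}\|_F^2$ is zero. This is
equivalent to $\range\Xi\subseteq\ker\Delta_s(z)$, so the claim follows
from~(b).
\end{proof}

This completes the proof of the main theorem. The phase statement
\citep[Theorem~4.3]{rhee2026contact} follows at once. Both $Q_s$ and
$R_A(z)$ are continuous in $z$ on the compact sphere $\mathcal Z_A$, so
Theorem~\ref{thm:kernel} shows that $\max_z\lambda_{\max}(Q_s)=\alpha_s$
exactly when $\min_z\lambda_{\min}(R_A(z))=0$.

\section{Convexity and comparison across sample sizes}
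\label{sec:comparison}

We turn to the quantitative comparison, and now allow coloops. Reading
$z_i^2/c_i$ as $0$ when $c_i=0$, define
\[
 \Dloo(z)=\sum_i\Bigl(1-\frac{z_i^2}{c_i}\Bigr)a_ia_i^\top,\qquad
 b_s=\frac{s-d}{(m-s)(m-d-1)} .
\]

\begin{theorem}[Convexity and the two-sided comparison]
\label{thm:comparison}
For every $z\in\mathcal Z_A$ and every $d<s<m$, we have
$Q_{s-1}-2Q_s+Q_{s+1}\succeq0$, and
\begin{equation}
 \boxed{\ b_s\Dloo(z)\preceq\Delta_s(z)\preceq\Dloo(z).\ }
 \label{eq:comparison}
\end{equation}
Since $b_{m-1}=1$, both bounds are equalities at $s=m-1$.
\end{theorem}

\subsection{Proof of the comparison}
Fix a unit vector $u$ and keep the notation \eqref{eq:split}. Put
$\widetilde A=[W\ z]$, $\delta=u^\top\Dloo(z)u$, and
$q_k=u^\top Q_{m-k}u$ for $0\le k\le n$.

\paragraph{The fits form a martingale.}
Call a supported $d$-set a basis. For supported $S$, Cramer's rule and
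Cauchy--Binet give
\begin{equation}
 \Gamma_S(A)f_S=\det(A_S^\top\widetilde A_S)
 =\sum_{\text{bases }B\subseteq S}\det A_B\det\widetilde A_B
 =\sum_{\text{bases }B\subseteq S}\Gamma_B(A)f_B .
 \label{eq:cramer}
\end{equation}
Draw a basis $B$ with probability $\Gamma_B(A)$. List the other rows in a
uniformly random order $I_1,\ldots,I_n$, and put
$S_k=[m]\setminus\{I_1,\ldots,I_k\}$. A given ordered list of $k$ rows, with
complement $S$, occurs as $(I_1,\ldots,I_k)$ together with a given basis
$B\subseteq S$ with probability $\Gamma_B(A)(n-k)!/n!$. The list itself
therefore has probability $\Gamma_S(A)(n-k)!/n!$. So $S_k$ is a volume
sample of size $m-k$, and \eqref{eq:cramer} says that
\[
 f_{S_k}=\E[f_B\mid I_1,\ldots,I_k].
\]
This martingale starts at $u^\top A^\top z=0$, which proves unbiasedness.
Its increments are orthogonal, so $\E(f_{S_l}-f_{S_k})^2=q_l-q_k$ for
$k\le l$.

\paragraph{Two deletions give convexity.}
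Fix $1\le k<n$ and condition on $I_1,\ldots,I_{k-1}$. Write $S=S_{k-1}$ and
$(I,J)=(I_k,I_{k+1})$, and let $H$ be the orthogonal projector onto
$\ker A_S^\top$. Sylvester's determinant identity gives
$\Gamma_{S\setminus T}(A)=\Gamma_S(A)\det H_{TT}$ for $T\subseteq S$. Hence,
for all $i,j\in S$, including $i=j$,
\[
 \PP(I=i)\propto H_{ii},\qquad
 \PP(I=i,\,J=j)\propto H_{ii}H_{jj}-H_{ij}^2 .
\]
Put $g_i=f_{S\setminus\{i\}}-f_S$ if $H_{ii}>0$, and $g_i=0$ otherwise. The
martingale property gives $\sum_iH_{ii}g_i=0$. Thus $\E[g_Ig_J]$ is a
positive multiple of
\[
 -\sum_{i,j}H_{ij}^2g_ig_j=-\|H\diag(g)H\|_F^2\le0 .
\]
The two-step increment $F=f_{S_{k+1}}-f_S$ satisfies $\E[F\mid I]=g_I$, and
by symmetry $\E[F\mid J]=g_J$. Therefore
\[
 0\le\E(F-g_I-g_J)^2=\E F^2-2\E g_I^2+2\E[g_Ig_J]\le\E F^2-2\E g_I^2 .
\]
Averaging over the conditioning gives $q_{k+1}-q_{k-1}\ge2(q_k-q_{k-1})$.
So the sequence $(q_k)$ is convex.

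\paragraph{Tangent and chord.}
The first deleted row is $i$ with probability $c_i/n$, and the resulting fit
is $-z_i(I_d-a_ia_i^\top)^{-1}a_i=-z_ia_i/c_i$. At the other end,
$f_B=\det\widetilde A_B/\det A_B$. Hence
\[
 q_0=0,\qquad
 q_1=\frac1n\sum_{i:\,c_i>0}\frac{z_i^2x_i^2}{c_i}=\frac{1-\delta}n,\qquad
 q_n=\sum_{\text{bases }B}(\det\widetilde A_B)^2\le1,
\]
where the last inequality is Cauchy--Binet for $\widetilde A$. For
$1\le k<n$, convexity puts $q_k$ above the line through $q_0,q_1$ and below
the chord from $q_1$ to $q_n$:
\[
 \frac kn(1-\delta)=kq_1\ \le\ q_k\ \le\
 \frac{n-k}{n-1}\,q_1+\frac{k-1}{n-1}
 =\frac kn\Bigl(1-\frac{n-k}{k(n-1)}\,\delta\Bigr).
\]
With $k=m-s$, this reads $b_s\delta\le u^\top\Delta_s(z)u\le\delta$. Since
$u$ was arbitrary, Theorem~\ref{thm:comparison} follows. \qed

\section{Discussion}
\label{sec:discussion}
The sum over unsupported sets in \eqref{eq:identity} is what the
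general-position formula misses on other designs. For example,
\citep[Proposition~5.3]{rhee2026contact} exhibits a five-row design on which
that formula is off by $\frac{19}{12}I_2$. For the first coordinate
direction, our second sum has the single nonzero term
$\Gamma_{\{2,4,5\}}(W,z)=\frac{19}{20}$. Dividing by the normalizer $3$ and
restoring the scale $L^*G^{-1}=5I_2$ gives $\frac{19}{12}$.

Convexity has two further consequences. First, $q_k/k$ is nondecreasing, so
$\Delta_s(z)\preceq\Delta_{s+1}(z)$ for $d\le s\le m-2$. Second,
\eqref{eq:comparison} holds on designs with coloops, where it identifies the
contact space as the set of $u$ for which $Au$ is supported on
$\{i:z_i^2=c_i>0\}$. The proof of Theorem~\ref{thm:classification} then
applies to every full-rank design, provided that classes are formed only
from the nonzero rows of $N$.

\end{document}
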